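# The Two Minimax Regrets of Online Linear Optimization with Sparsity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study online linear optimization in which each action has at most $k$ nonzero entries and only the corresponding losses are revealed. The actions are also bounded in a group norm, with arbitrary, possibly overlapping groups of size at most $k/2$. For every such norm and every horizon, we determine the minimax regret up to logarithmic factors, both against oblivious and against adaptive adversaries. The estimation errors of the coordinates add in quadrature in the first case and add linearly in the second. For the group lasso in dimension $d$ with groups of size $m$, the two rates are $\sqrt{(m+d/k)T}$ and $\sqrt{m(d/k)T}$. We also determine the adaptive regret under knapsack and all other downward-closed support constraints. Finally, we give an ordinary combinatorial semi-bandit which, over a polynomial range of horizons, has the full-information rate against oblivious adversaries and the worst possible rate against adaptive ones.

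**Keywords:** Online learning, semi-bandit, sparsity, adaptive adversary

## 1. Introduction

Suppose that a learner predicts repeatedly from $d$ sensors but can afford to read only $k$ of them in a round. Wang, Lu and Lin (2019) modeled this as online linear optimization over the vectors with $\|\mathbf w\|_0\le k$ and $\|\mathbf w\|_b\le1$, where the loss vector is revealed on the support of the action. They gave an efficient algorithm with regret $\tilde O(d\sqrt{k^{1-1/b}T})$ and extended it to knapsack constraints.

The basic question about this model is how much limited access costs. The usual approach estimates every coordinate of the loss vector and passes the estimates to a full-information algorithm. Its analysis pays for the error in each coordinate that the comparator uses. It is not clear that this payment is necessary when the features have structure. If the sensors come in groups, the learner might discover which group is valuable long before it learns how to weight the sensors of every group.

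**Our results.** We show that the answer depends on whether the adversary can react to the learner. Let $\mathcal K$ be the set of $k$-sparse vectors in the unit ball of a group norm with $N$ groups, each of size at most $k/2$. If coordinate $i$ is read with frequency $q_i$, its total loss can be estimated to within about $\sqrt{T/q_i}$. For large $T$, we prove that the minimax regrets are, up to factors polylogarithmic in $N,d,T$,

$$\text{oblivious: }\ \sqrt T\max_{\mathbf w\in\mathcal K}\|\mathbf w\|_1+\min_{\mathbf q}\max_{\mathbf w\in\mathcal K}\Big(\sum_i w_i^2\,\frac T{q_i}\Big)^{1/2},\qquad \text{adaptive: }\ \min_{\mathbf q}\max_{\mathbf w\in\mathcal K}\sum_i|w_i|\sqrt{\frac T{q_i}}.$$

Theorems 4 and 5 give versions valid for every $T$. The first oblivious term is unavoidable even with full information. Thus, against an oblivious adversary, limited access costs no more than evaluating one fixed action. The ratio of the two regrets can be $d^{1/4}$ up to logarithms, and cannot be larger.

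The adaptive lower bound holds even for pseudo-regret. The standard analyses of mirror descent and perturbed leaders also bound pseudo-regret against adaptive adversaries, so they cannot reach the oblivious rate. Our algorithm instead tracks the value of every group without learning its best weights, and it learns weights only for a short, changing list of groups.

We give two extensions. The adaptive formula holds under every downward-closed support constraint, with no spare budget. The gap also appears in combinatorial semi-bandits with binary actions of size $k$, where we obtain $\tilde O(k\sqrt T)$ against $\Omega(\sqrt{kdT})$.

**Related works.** With singleton groups, our problem is essentially prediction with limited advice (Seldin et al., 2014). Audibert et al. (2014) showed that $\sqrt{kdT}$ is the semi-bandit rate of the worst binary action set. Foster et al. (2016) studied limited access under the square loss, and Z. Wang et al. (2026) studied sparse actions with stochastic scalar feedback.

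The two adversaries are equally strong under full information (Cesa-Bianchi and Lugosi, 2006). They have been separated for multiclass mistake bounds (Filmus et al., 2024), for learners with limited memory (Peng and Zhang, 2023), and for simultaneous static and dynamic regret (Qian and Wei, 2026). We know of no published polynomial separation for ordinary semi-bandit regret.

Several of our tools come from elsewhere. That a value can be easier to estimate than an optimal policy appears, for stochastic data, in Kong et al. (2020). Our estimator combines multilevel Monte Carlo (Giles, 2008) with the idea of precision sampling (Andoni et al., 2011). Our lists resemble the least-element lists of Cohen (1997), and Peng and Zhang (2023) also learn with small pools of experts.

## 2. Preliminaries

Let $[d]=\{1,\dots,d\}$, and let $\mathbf z_G$ be the restriction of $\mathbf z$ to $G\subseteq[d]$. Fix $b\in[1,\infty]$ and let $1/a+1/b=1$. Write $\mathcal B(G)$ for the set of vectors supported in $G$ with $\|\mathbf w\|_b\le1$.

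Let $G_1,\dots,G_N$ be sets covering $[d]$, with largest size $m$, and assume $2m\le k\le d$. Define

$$\mathcal C=\operatorname{conv}\bigcup_j\mathcal B(G_j),\qquad \mathcal K=\{\mathbf w\in\mathcal C:\|\mathbf w\|_0\le k\},\qquad \|\mathbf z\|_*=\max_{\mathbf w\in\mathcal C}\langle\mathbf w,\mathbf z\rangle=\max_j\|\mathbf z_{G_j}\|_a.$$

For $b=2$, $\mathcal C$ is the ball of the overlapping group lasso (Jacob et al., 2009). For disjoint groups it is $\{\mathbf w:\sum_j\|\mathbf w_{G_j}\|_b\le1\}$. It equals $\operatorname{conv}\mathcal K$, contains the $L_1$ ball, and is closed under changing signs and shrinking coordinates.

In round $t$ the learner plays $\mathbf w_t\in\mathcal K$, loses $\langle\boldsymbol\theta_t,\mathbf w_t\rangle$ with $\|\boldsymbol\theta_t\|_\infty\le1$, and sees $\boldsymbol\theta_t$ on the support of $\mathbf w_t$. Equivalently, it makes a *move* $(Q_t,\mathbf w_t)$, where $|Q_t|\le k$ and $Q_t$ contains the support, and it reads $\boldsymbol\theta_t$ on $Q_t$. Indeed, adding $\pm\varepsilon/d$ to each coordinate of $(1-\varepsilon)\mathbf w_t$ in $Q_t$, with matching signs, gives an action with support exactly $Q_t$ at an arbitrarily small cost.

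The regret is $\mathbb E\max_{\mathbf u\in\mathcal K}\sum_t\langle\boldsymbol\theta_t,\mathbf w_t-\mathbf u\rangle$. The pseudo-regret has the maximum outside the expectation and is never larger. An oblivious adversary fixes all losses in advance, while an adaptive one may use the earlier moves. We write $R^{\rm obl}$ and $R^{\rm ad}$ for the two minimax regrets.

A *design* is a point of $\mathcal P=\{\mathbf q\in[0,1]^d:\|\mathbf q\|_1\le k\}$, the convex hull of the indicators of readable sets. Define

$$\Delta(\mathbf q)=\max\Big\{\|\mathbf z\|_*:\|\mathbf z\|_\infty\le T,\ \sum_iq_iz_i^2\le T\Big\},$$
$$\Gamma(\mathbf q)=\max\Big\{\|\mathbf z\|_*:\|\mathbf z\|_\infty\le T,\ \max_iq_iz_i^2\le T\Big\},$$

and let $\Delta$ and $\Gamma$ be their minima over $\mathcal P$. Without the cap $\|\mathbf z\|_\infty\le T$, these are the two min–max expressions in the introduction. A vector feasible for $\Gamma(\mathbf q)$ becomes feasible for $\Delta(\mathbf q)$ if we restrict it to one group and divide by $\sqrt m$, or if we keep only its largest entry. Hence

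$$\Gamma\le\min\{\sqrt m,\,m^{1/a}\}\,\Delta.\tag{1}$$

Finally, let $L=\ln(8NdT)$ and $\boldsymbol\Theta_t=\sum_{\tau\le t}\boldsymbol\theta_\tau$. The *value* of group $j$ is $V_j(t)=\|(\boldsymbol\Theta_t)_{G_j}\|_a$. Calling negative loss *gain*, the best action gains $\max_jV_j(T)$. All implied constants are universal, and $0/0=0$.

## 3. Follow the Record Holders

Our algorithm has three parts. The first tracks all the values. Let $\Lambda\le2L$ be the least integer $l\ge1$ with $2^lL\ge T$, and let $\rho_l=5\sqrt{2^lTL}$. Draw independent uniform variables $\xi_{t,i}\in[0,1]$, and define

$$A_{i,0}(t)=|\Theta_{t,i}|,\qquad A_{i,l}(t)=\Big(\Big|2^l\sum_{\tau\le t}\theta_{\tau,i}\mathbb 1_{\xi_{\tau,i}\le2^{-l}}\Big|-\rho_l\Big)_+\ \ (0<l<\Lambda),\qquad A_{i,\Lambda}(t)=0.$$

These are increasingly cheap and coarse estimates of $|\Theta_{t,i}|$. The tracker computes coarse estimates for many coordinates and corrects them using fine estimates for a few.

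> **Algorithm 1** (Value tracker, with input $\mathbf q$ and for $a<\infty$)
>
> Take an odd $n\in[16L,18L]$. Run $n$ copies of the following, which share the variables $\xi$ but are otherwise independent.
>
> 1. At the start, draw independent bits $Z_{i,l}$ with means $\pi_{i,l}=\min\{1,2^lq_i\}$, for $i\in[d]$ and $0\le l<\Lambda$.
> 2. In round $t$, read coordinate $i$ if $Z_{i,l}=1$ and $\xi_{t,i}\le2^{-l}$ for some $l$.
> 3. Compute $Y_j(t)=\sum_{i\in G_j}\sum_{l<\Lambda}\frac{Z_{i,l}}{\pi_{i,l}}\big(A_{i,l}(t)^a-A_{i,l+1}(t)^a\big)$.
>
> Return the median $\hat V_j(t)$ of $(Y_j(t))_+^{1/a}$ over the copies.

When $Z_{i,l}=1$, the entries that were read determine both $A_{i,l}$ and $A_{i,l+1}$, so step 3 can be carried out. We prove the following in Subsection 3.1.

**Lemma 1** *Fix the losses and $\mathbf q\in[0,1]^d$. With probability at least $1-3/T$, Algorithm 1 reads at most $72L^2\|\mathbf q\|_1+3L$ coordinates in each round, and $|\hat V_j(t)-V_j(t)|\le96aL\,\Delta(\mathbf q)$ for all $j$ and $t$.*

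Knowing the values is not enough. The leading group may change often, and its weights would have to be learned after each change. The second part deals with this.

Give each group an independent uniform *priority* in $[0,1]$. At time $t$, rank the groups by decreasing $\hat V_j(t)$, breaking ties by index. Let $J_t$ be the list of *record holders*: the groups whose priority exceeds that of every group ranked above them at time $t-1$. We prove the following in Subsection 3.2.

**Lemma 2** *Fix the numbers $\hat V_j(t)$. Then $\mathbb E\,2^{|J_t|}=N+1$. Moreover, there is a path $j_1,\dots,j_{T+1}$, depending on the priorities, such that:*

1. *$j_{T+1}$ maximizes $\hat V_j(T)$;*
2. *$j_t\in J_t$ and $\hat V_{j_t}(t-1)\ge\hat V_{j_{t+1}}(t-1)$ for all $t\le T$;*
3. *the number $M$ of maximal constant segments of the path satisfies $\mathbb EM\le1+\ln N$.*

The third part learns the weights. We will use it in several games, so we allow any set of legal moves. Call $\mathbf q\in[0,1]^d$ *playable* if, whenever $\mathbf x\in\mathcal C$ and $|y_i|\le x_i$ for all $i$, some random legal move $(Q,\mathbf w)$ satisfies

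$$\mathbb E\mathbf w=\mathbf y\quad\text{and}\quad(q_ix_i/p_i)_{i\in[d]}\in2\mathcal C,\qquad\text{where }p_i=\Pr[i\in Q].\tag{2}$$

The next lemma is proved by mirror descent in Appendix A.

**Lemma 3** *Let $\mathbf q$ be playable. Against adaptive adversaries, one algorithm has regret $O(\Gamma(\mathbf q)\sqrt{\ln(2ed)})$. Another has regret $O(\Gamma(\mathbf q)\sqrt{\ln(2edT)})$ on every fixed interval of rounds.*

We apply it to a *slot game* with $s=\lceil\log_2((N+1)T^2)\rceil$ disjoint groups of size $m$, called slots. A move reads one slot $G$ and plays a vector of $\mathcal B(G)$. Here $q_i=1/s$ is playable: choose $G$ with probability $p_G\ge\|\mathbf x_G\|_b$ and play $\mathbf y_G/p_G$. As $\Gamma(\mathbf q)\le m^{1/a}\sqrt{sT}$ in this game, Lemma 3 gives a *slot learner* whose regret on every fixed interval is at most

$$R_0=O(L\,m^{1/a}\sqrt T).\tag{3}$$

> **Algorithm 2** (Follow the record holders)
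>
> Let $\mathbf q^*$ attain $\Delta$. Start Algorithm 1 with $\mathbf q=\mathbf q^*/(288L^2)$ and draw the priorities. In round $t$:
>
> 1. Compute $J_t$. Groups that stay on the list keep their slots, departing groups free theirs, and new groups take the first free slots. Unoccupied coordinates of slots have loss zero.
> 2. Get a move from the slot learner. Play its vector on the group in the chosen slot, or play zero if that slot is empty.
> 3. Read that group for the slot learner, and read the coordinates requested by Algorithm 1.
>
> If $|J_t|>s$ or Algorithm 1 requests more than $k/2$ coordinates, play zero from then on.

**Remark.** Given the design, the tracker and the lists take time $\tilde O(\sum_j|G_j|)$ per round. The slot learner solves one convex program in $O(Lm)$ variables.

Our main results follow. They are proved in Subsections 3.3–3.5.

**Theorem 4** *For every collection of groups, every $b$, every $2m\le k\le d$ and every $T$,*
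$$\tfrac1{14}\big(m^{1/a}\sqrt T+\Delta\big)\ \le\ R^{\rm obl}\ \le\ O\big(L^2m^{1/a}\sqrt T+L^4\Delta\big).$$

**Theorem 5** *In the same setting, $\Gamma/8\le R^{\rm ad}\le O(\Gamma\sqrt{\ln(2d)})$. The lower bound also holds for pseudo-regret.*

**Corollary 6** *For disjoint groups of size $m$ and $T\ge d/k$,*
$$R^{\rm obl}=\tilde\Theta\big(m^{1/a}\sqrt T+m^{(1/a-1/2)_+}\sqrt{Td/k}\big),\qquad R^{\rm ad}=\tilde\Theta\big(m^{1/a}\sqrt{Td/k}\big).$$
*For $b\ge2$ and $k=2m=2\sqrt d$, the ratio $R^{\rm ad}/R^{\rm obl}$ is $\tilde\Theta(d^{1/4})$. For every collection of groups it is $O(d^{1/4}\sqrt{\ln(2d)})$.*

### 3.1. Proof of Lemma 1

For $0<l<\Lambda$, the scaled sum defining $A_{i,l}(t)$ has mean $\Theta_{t,i}$ and variance at most $2^lT$. Its centered terms are bounded by $2^l$, and $2^lL<T$. By Bernstein's inequality it deviates by more than $\rho_l$ with probability at most $2e^{-3L}$. Also $\rho_\Lambda\ge T$. So with probability at least $1-1/T$,

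$$|\Theta_{t,i}|-2\rho_l\le A_{i,l}(t)\le|\Theta_{t,i}|\qquad\text{for all }i,\ t\text{ and }0\le l\le\Lambda.\tag{4}$$

Condition on any $\xi$ satisfying (4). Fix $j$, $t$ and one copy, and drop them from the notation. If $V=0$, then $Y=0$. Otherwise let $w_i=(|\Theta_i|/V)^{a-1}$ on $G$, with $0^0=1$, so that $\mathbf w\in\mathcal B(G)$.

Put $\delta_{i,l}=A_{i,l}^a-A_{i,l+1}^a$. These differences sum over $l$ to $|\Theta_i|^a$. With (4), this gives

$$Y-V^a=\sum_{i\in G}\sum_{l<\Lambda}\Big(\frac{Z_{i,l}}{\pi_{i,l}}-1\Big)\delta_{i,l},\qquad|\delta_{i,l}|\le V^{a-1}w_i\min\{T,\,2a\rho_{l+1}\}.\tag{5}$$

Write $D=\Delta(\mathbf q)>0$ and $H=\{i\in G:w_i\ge Dq_i\}$. We claim that

$$T\sum_{i\in H}w_i+\frac TD\sum_{i\in G\setminus H}\frac{w_i^2}{q_i}\le D.\tag{6}$$

Let $z_i=T$ on $H$, $z_i=Tw_i/(Dq_i)$ on $G\setminus H$, and $z_i=0$ elsewhere. The left side of (6) is $S=\langle\mathbf w,\mathbf z\rangle$. We have $\|\mathbf z\|_\infty\le T$ and $q_iz_i\le Tw_i/D$, so $\sum_iq_iz_i^2\le TS/D$. If $S>D$, then $\mathbf z\sqrt{D/S}$ is feasible for $\Delta(\mathbf q)$ and has dual norm at least $\sqrt{SD}>D$. This contradiction proves (6).

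By (5) and (6), the terms with $i\in H$ have total expected absolute value at most $2\Lambda DV^{a-1}$. The other terms are independent and centered, and $\operatorname{Var}(Z_{i,l}/\pi_{i,l})\le1/(2^lq_i)$. Their total variance is therefore at most

$$V^{2a-2}\sum_{i\in G\setminus H}\sum_{l<\Lambda}\frac{4a^2\rho_{l+1}^2w_i^2}{2^lq_i}\le200a^2\Lambda L\,D^2V^{2a-2}.$$

Hence $\mathbb E|Y-V^a|\le24aLDV^{a-1}$. Since $|y_+^{1/a}-1|\le|y-1|$ for real $y$, we get $\mathbb E|Y_+^{1/a}-V|\le24aLD$.

Each copy thus errs by more than $96aLD$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-n/8}\le e^{-2L}$. The union over $j$ and $t$ has probability at most $1/T$.

Finally, remove the conditioning and let $X$ count the coordinates read in a given round. They are read independently, with probabilities at most $n\Lambda q_i\le36L^2q_i$. From $\mathbb E2^X\le e^{\mathbb EX}$ we get $\Pr[X>2\mathbb EX+3L]\le e^{-2L}$. A union bound over the rounds finishes the proof. ∎

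### 3.2. Proof of Lemma 2

In an i.i.d. uniform sequence, the events that the $i$th term exceeds all earlier terms are independent and have probabilities $1/i$. Thus $\mathbb E2^{|J_t|}=\prod_{i\le N}(1+1/i)=N+1$.

We build the path backwards. Let $j_{T+1}$ be the top-ranked group at time $T$. Let $j_t$ have the highest priority among $j_{t+1}$ and the groups ranked above $j_{t+1}$ at time $t-1$. Properties 1 and 2 follow at once.

For property 3, reveal the priorities as the construction needs them. Start with $j_{T+1}$. At step $t$, reveal in index order those not yet revealed among the groups ranked above $j_{t+1}$. At the end, reveal all the rest.

The next group to be revealed depends only on priorities already seen, so the revealed sequence is i.i.d. uniform. By induction, $j_t$ has the highest priority revealed by the end of step $t$. Different segments therefore correspond to different records of this sequence, and $\mathbb EM\le\sum_{i\le N}1/i$. ∎

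### 3.3. Proof of Theorem 4

*Upper bound.* If $k<12L$ or $a>L$, then (1) gives $\Gamma=O(\sqrt L\,\Delta)$, and Theorem 5 suffices. Otherwise we use Algorithm 2. Rescaling $\mathbf z$ shows that its design has $\Delta(\mathbf q)\le17L\Delta$.

For the analysis, define the estimates and lists as if the algorithm never stopped. The losses are fixed, so the estimates are independent of the priorities. The estimates and priorities together are independent of the slot learner's coins. This is where we need an oblivious adversary.

By Lemmas 1 and 2 and Markov's inequality, the following hold together with probability at least $1-4/T$:

- the tracker never requests more than $k/4+3L\le k/2$ coordinates;
- all estimates have error at most $E=O(L^3\Delta)$;
- all lists have size at most $s$.

The failure event contributes $O(m^{1/a})$ to the regret. Condition on tracker randomness and priorities for which all three statements hold, and take the path of Lemma 2. Since $V_j(0)=0$,

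$$\sum_{t=1}^T\big(V_{j_t}(t)-V_{j_t}(t-1)\big)=V_{j_{T+1}}(T)+\sum_{t=1}^T\big(V_{j_t}(t)-V_{j_{t+1}}(t)\big).\tag{7}$$

The first term on the right is at least $\max_jV_j(T)-2E$. The last sum has at most $M-1$ nonzero terms. Each is at least $-2E-2m^{1/a}$, by property 2 and because a value changes by at most $m^{1/a}$ per round. So (7) is at least $\max_jV_j(T)-2M(E+m^{1/a})$.

Consider a segment $[t_1,t_2]\subseteq[T]$ on which the path equals $j$. By the triangle inequality,

$$V_j(t_2)-V_j(t_1-1)\le\Big\|\sum_{t=t_1}^{t_2}(\boldsymbol\theta_t)_{G_j}\Big\|_a.\tag{8}$$

Group $j$ stays in one slot throughout the segment, so the right side is the gain of a fixed action of the slot game. Under our conditioning, the segment and the slot losses are fixed. By (3), the slot learner's expected gain on the segment is at least the left side of (8) minus $R_0$.

Summing over the segments, the conditional regret is at most $M(R_0+2E+2m^{1/a})$. As $\mathbb EM\le1+\ln N\le L$, the upper bound follows.

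*Lower bound.* First let $\boldsymbol\theta_t$ be an independent random sign times the indicator of a largest group. The learner's expected loss is zero. By Khintchine's inequality, the regret is at least $m^{1/a}\sqrt{T/2}$.

Next, let $P_{\boldsymbol\mu}$ be the law of the learner's history when the $\theta_{t,i}\in\{\pm1\}$ are independent with means $\mu_i$. Let $q_i$ be the expected fraction of rounds in which $i$ is read under $P_{\mathbf 0}$. Then $\mathbf q\in\mathcal P$. Take $\mathbf z$ attaining $\Delta(\mathbf q)$ and put $\boldsymbol\mu=\mathbf z/(2T)$. By the chain rule,

$$\mathrm{KL}(P_{\mathbf 0}\|P_{\pm\boldsymbol\mu})=-\frac T2\sum_iq_i\ln(1-\mu_i^2)\le T\sum_iq_i\mu_i^2\le\frac14.$$

By Pinsker's inequality, $P_{\boldsymbol\mu}$ and $P_{-\boldsymbol\mu}$ are within total variation distance $1/\sqrt2$.

Let $g=T\|\boldsymbol\mu\|_*\ge\Delta/2$ and $W=\sum_t\langle\boldsymbol\mu,\mathbf w_t\rangle\in[-g,g]$. The regret under $\pm\boldsymbol\mu$ is at least $g\pm\mathbb E_{\pm\boldsymbol\mu}W$. The average of these two numbers is at least $g(1-1/\sqrt2)\ge\Delta/7$. Averaging the two lower bounds gives the claim. ∎

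### 3.4. Proof of Theorem 5

*Upper bound.* By Lemma 3, it suffices to show that every $\mathbf q\in\mathcal P$ is playable. The vector $\mathbf y$ in (2) lies in $\mathcal C$, so it is the mean of a random $\mathbf w$ lying in some $\mathcal B(G_j)$. Read $G_j$ together with a random set of at most $\lceil k/2\rceil$ coordinates having marginals $\mathbf q/2$. This move is legal and has $p_i\ge q_i/2$, which gives (2).

*Lower bound.* The adversary hides a signal in every coordinate and subtracts whatever the learner has found out about it. Let

$$\Phi(\mathbf q,\mathbf x)=\sum_i\frac{Tx_i}{\sqrt{1+Tq_i}}\qquad\text{for }\mathbf q\in\mathcal P,\ \mathbf x\in\mathcal C,\ \mathbf x\ge0.$$

This function is convex in $\mathbf q$ and linear in $\mathbf x$, so it has a saddle point $(\mathbf q^*,\mathbf x^*)$. Its value is at least $\Gamma/\sqrt2$, because $T/\sqrt{1+Tq_i}\ge\min\{T,\sqrt{T/q_i}\}/\sqrt2$.

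Put $\epsilon_i=\frac12(1+Tq_i^*)^{-1/2}$. First-order optimality of $\mathbf q^*$ gives, for all $\mathbf q\in\mathcal P$,

$$T\sum_ix_i^*\epsilon_i^3q_i\le T\sum_ix_i^*\epsilon_i^3q_i^*\le\frac14\sum_ix_i^*\epsilon_i.\tag{9}$$

Draw independent uniform signs $\chi_i$. Given these, draw independent $X_{t,i}\in\{\pm1\}$ with means $\epsilon_i\chi_i$. Starting from $\nu_{1,i}=0$, the adversary uses

$$\theta_{t,i}=\frac{\epsilon_i\nu_{t,i}-X_{t,i}}2,\qquad\nu_{t+1,i}=\begin{cases}\dfrac{\nu_{t,i}+\epsilon_iX_{t,i}}{1+\epsilon_i\nu_{t,i}X_{t,i}}&\text{if }i\in Q_t,\\ \nu_{t,i}&\text{otherwise.}\end{cases}$$

Reading $\theta_{t,i}$ is equivalent to reading $X_{t,i}$. By Bayes' rule, $\nu_{t,i}$ is the conditional mean of $\chi_i$ given the learner's coins and earlier observations. Hence the learner's expected loss is zero, and $\mathbb E[\chi_i\theta_{t,i}]=-\epsilon_i(1-\mathbb E\nu_{t,i}^2)/2$.

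The process $\nu_{t,i}$ is a martingale. When $i$ is read, its increment has conditional variance $\epsilon_i^2(1-\nu_{t,i}^2)^2/(1-\epsilon_i^2\nu_{t,i}^2)\le\epsilon_i^2$. Thus $\mathbb E\nu_{t,i}^2\le\epsilon_i^2Tq_i$, where $\mathbf q\in\mathcal P$ is the vector of expected reading frequencies. By (9), the comparator $(\chi_ix_i^*)_i\in\mathcal C$ has expected gain at least

$$\frac T2\sum_ix_i^*\epsilon_i(1-\epsilon_i^2Tq_i)\ge\frac3{16}\Phi(\mathbf q^*,\mathbf x^*).\tag{10}$$

This is at least $\Gamma/8$. Some fixed choice of the signs gives an expected difference of losses at least as large. The comparator is then deterministic and lies in $\operatorname{conv}\mathcal K$, so the bound holds for pseudo-regret. ∎

### 3.5. Proof of Corollary 6

The design $q_i=k/d$ gives $\Delta\le m^{(1/a-1/2)_+}\sqrt{Td/k}$ and $\Gamma\le m^{1/a}\sqrt{Td/k}$.

Conversely, for disjoint groups of size $m$, every design has a group $G$ with $\sum_{i\in G}q_i\le km/d$. For $\Delta$, put $\sqrt{Td/(km)}$ on all of $G$, or put $\sqrt{Td/k}$ on one coordinate with $q_i\le k/d$. For $\Gamma$, put $\sqrt{Td/(2k)}$ on the coordinates of $G$ with $q_i\le2k/d$, which make up at least half of $G$. These vectors are feasible when $T\ge d/k$ and match the upper bounds.

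For arbitrary groups, (1) and the uniform design give $\Gamma\le\min\{\sqrt m,\sqrt{d/k}\}(m^{1/a}\sqrt T+\Delta)$. The minimum is at most $d^{1/4}$ because $m\le k$. ∎

## 4. Extensions

So far, half of the budget could be spent freely on reading. We now turn to two settings in which the comparator can use the whole budget.

### 4.1. Knapsack and other support constraints

Let $\mathcal S$ be any downward-closed family covering $[d]$, such as the sets with $\sum_{i\in S}c_i\le B$. Let $\mathcal K=\bigcup_{S\in\mathcal S}\mathcal B(S)$, so that a move is a set $Q\in\mathcal S$ and a vector of $\mathcal B(Q)$. Define $\Gamma$ using $\mathcal C=\operatorname{conv}\mathcal K$ and $\mathcal P=\operatorname{conv}\{\mathbf 1_S:S\in\mathcal S\}$.

**Theorem 7** *For every $\mathcal S$, $b$ and $T$, we have $\Gamma/8\le R^{\rm ad}\le O(\Gamma\sqrt{\ln(2d)})$.*

**Proof** The lower bound in Subsection 3.4 applies unchanged. For the upper bound, we show that every design is playable. We use a factorization in the style of Lozanovskii (1969) and Csiszár et al. (1990): for every nonnegative $\mathbf x\in\mathcal C$ there is $\mathbf p\in\mathcal P$ such that $\mathbf v=(x_i/p_i)_i$ has $\|\mathbf v_S\|_b\le1$ for all $S\in\mathcal S$.

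To find $\mathbf p$, write $\mathbf x=\mathbb E\mathbf u$ with $\mathbf u\in\mathcal B(S')$ for a random $S'\in\mathcal S$, and let $p_i^0=\Pr[i\in S']$. Sums below run over the support of $\mathbf x$.

- For $b=\infty$, take $\mathbf p=\mathbf p^0$.
- For $1<b<\infty$, let $\mathbf p$ minimize $\phi(\mathbf p)=\sum_ix_i^bp_i^{1-b}$ over $\mathcal P$. Hölder's inequality gives $\phi(\mathbf p^0)\le\sum_i\mathbb E|u_i|^b\le1$. Optimality in the direction of $\mathbf 1_S$ gives $\sum_{i\in S}v_i^b\le\phi(\mathbf p)\le1$.
- For $b=1$, let $\mathbf p$ maximize $\sum_ix_i\ln p_i$. Optimality gives $\sum_{i\in S}v_i\le\sum_ix_i\le1$.

Now draw $Q\in\mathcal S$ with marginals $\mathbf p$ and play $w_i=\mathbb 1_{i\in Q}\,y_i/p_i$. This move is legal and has mean $\mathbf y$. For $\mathbf q\in\mathcal P$, the vector $(q_iv_i)_i$ is a convex combination of the vectors $\mathbf v_S$, so it lies in $\mathcal C$. Thus (2) holds. ∎

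For the original set of Wang, Lu and Lin (2019), this gives regret $O(k^{1-1/b}\sqrt{(d/k)T\ln(2d)})$. We do not determine the oblivious regret for every $\mathcal S$.

### 4.2. Combinatorial semi-bandits

Now let the actions be sets of exactly $k$ items, with item losses in $[0,1]$. The learner pays for, and sees, exactly the items it selects.

Take $N\ge2$ groups, each made of $m$ pairs of items, so that $d=2Nm$. Let $r=\lceil c_0N\ln^2(2m)\rceil$ for a large universal constant $c_0$, and assume $r\le m$. A *transversal* consists of one item from each pair of one group. An action is any set of $k=m+r$ items containing a transversal.

**Theorem 8** *For this action set and $N\le T\le(m/N)^2$, the minimax regret against oblivious adversaries is $O(k\sqrt T\log^2d)$. The minimax pseudo-regret against adaptive adversaries is $\Omega(\sqrt{kdT})$.*

Both rates are extreme. Every action set admits pseudo-regret $O(\sqrt{kdT})$ (Audibert et al., 2014). On the other side, letting one fair coin per round select the bad item of every pair forces $\Omega(k\sqrt T)$ even with full information. With $N\approx d^\varepsilon$ for a small $\varepsilon>0$, the gap is polynomial for horizons from about $d^\varepsilon$ to $d^{2-4\varepsilon}$.

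**Proof** Let $\ell_{t,i}^\pm$ be the losses of pair $i$. Set $\theta_{t,i}=(\ell^+_{t,i}-\ell^-_{t,i})/2$ and $\theta'_{t,i}=(\ell^+_{t,i}+\ell^-_{t,i})/2$. The best transversal of group $j$ has gain

$$V_j(t)=\|(\boldsymbol\Theta_t)_{G_j}\|_1-\|(\boldsymbol\Theta'_t)_{G_j}\|_1.$$

Apply Lemma 1 to both sequences, with $a=1$ and $q_i=1/m$. Here $L=O(\log(2m))$, $\|\mathbf q\|_1=N$ and $\Delta(\mathbf q)\le m\sqrt T$. With probability $1-O(1/T)$, reading $r$ items per round therefore tracks every $V_j$ to within $E=O(Lm\sqrt T)$.

The slot learner now picks a slot and a transversal in it. Items of empty slots have loss one, and if such a slot is picked we play any transversal. Let $\mathcal H$ be the convex hull of the slot learner's actions. It contains the constant vector $\mathbf 1/(2s)$.

Run entropic mirror descent on $(1-1/T)\mathcal H+\mathbf 1/(2sT)$, sampling an action with the current marginals and using importance-weighted losses. This is inequality (11) below with a single rate $\eta$. The divergence is at most $m\ln(2sT)$, the expected quadratic term is at most $2\eta sm$ per round, and shrinking $\mathcal H$ costs at most $m$. Optimizing $\eta$ gives interval regret $R_0=O(Lm\sqrt T)$.

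Run Algorithm 2 with these parts. Add the requested items to the transversal and pad to size $k$. After a failure, play any action. The argument of Subsection 3.3 applies, since it uses only three properties of $V_j$: it starts at zero, it changes by at most $m$ per round, and its increase over an interval is at most the best fixed gain in group $j$ on that interval.

The transversals played thus have regret $O(L^2m\sqrt T)$ against the best transversal, whose loss is at most that of the best action. The extra items cost at most $rT=O(m\sqrt T\log^2d)$, because $N\sqrt T\le m$. This proves the upper bound.

For the lower bound, let $\ell^\pm_{t,i}=(1\pm\theta_{t,i})/2$. Generate $\boldsymbol\theta_t$ as in Subsection 3.4, on the $Nm$ pairs, with $q_i^*=x_i^*=k/(Nm)\le2/N$. An action touches at most $k$ pairs, so (9) holds. The learner's expected loss is $k/2$ per round.

The comparator takes a uniformly random group and $r$ uniformly random other pairs, and it selects item $\chi_i$ from each of these pairs. Each pair is used with probability $x_i^*$. By (10), the comparator's expected advantage is at least

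$$\frac3{32}\cdot\frac{kT}{\sqrt{1+2T/N}}=\Omega(k\sqrt{NT})=\Omega(\sqrt{kdT}).$$

Fixing the signs and the comparator's random choices gives the bound on pseudo-regret. ∎

## Appendix A. Proof of Lemma 3

We use signed exponentiated gradient (Kivinen and Warmuth, 1997) with coordinate-dependent rates, implicit exploration (Neu, 2015), and a floor on the weights (Herbster and Warmuth, 2001).

For the first claim, let $\beta=0$, $\lambda=\ln(2ed)$ and $I=[T]$. For the second, let $\beta=1/T$ and $\lambda=\ln(2edT)$, and let $I$ be any fixed interval. Write $t_1$ for the first round of $I$. Put $\sigma_i=\min\{T,\sqrt{T/q_i}\}$ and $\gamma=\Gamma(\mathbf q)=\|\boldsymbol\sigma\|_*$.

If $Tq_i<\lambda$, then $T\le\sqrt\lambda\,\sigma_i$. Setting all such coordinates of the comparator to zero costs at most $\sqrt\lambda\,\gamma$, so we discard them. For each remaining $i$, let $\eta_i=\sqrt\lambda/\sigma_i$. Then $\eta_i\le1$ and $T\eta_i=\sqrt\lambda\,q_i\sigma_i$.

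Give each remaining coordinate two indices $h=(i,\pm)$, with losses $\ell_{t,h}=\pm\theta_{t,i}$ and rates $\eta_h=\eta_i$. Write $\bar x_i=x_{i,+}+x_{i,-}$, and define

$$\mathcal X=\Big\{\mathbf x:x_h\ge\frac\beta{2d}\text{ for all }h,\ \bar{\mathbf x}\in\mathcal C\Big\},\qquad D(\mathbf u,\mathbf x)=\sum_h\frac{u_h\ln(u_h/x_h)-u_h+x_h}{\eta_h}.$$

Every $\mathbf x\in\mathcal X$ has $x_h\le1$ and $\sum_hx_h/\eta_h\le\gamma/\sqrt\lambda$.

Start at $x_{1,h}=1/(2d)$. In round $t$, use the move from (2) for the vectors $\bar{\mathbf x}_t$ and $(x_{t,i,+}-x_{t,i,-})_i$, with reading probabilities $p_{t,i}>0$. Its conditional expected loss is $\langle\boldsymbol\ell_t,\mathbf x_t\rangle$. Then set

$$\hat\ell_{t,h}=\frac{(1+\ell_{t,h})\mathbb 1_{i\in Q_t}}{p_{t,i}+2\eta_i}-1,\qquad\mathbf x_{t+1}=\arg\min_{\mathbf x\in\mathcal X}\big\{\langle\hat{\boldsymbol\ell}_t,\mathbf x\rangle+D(\mathbf x,\mathbf x_t)\big\}.$$

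To represent a comparator in $\mathcal X$, split it into positive and negative parts and mix it with $\mathbf x_1$, using weight $\beta$ on $\mathbf x_1$. This costs at most $\beta T\|\mathbf 1\|_*\le\gamma$.

We have $\eta_h\hat\ell_{t,h}\ge-1$, and $e^{-y}\le1-y+y^2$ for $y\ge-1$. The standard mirror descent inequality therefore gives, for all $\mathbf u\in\mathcal X$,

$$\sum_{t\in I}\langle\hat{\boldsymbol\ell}_t,\mathbf x_t-\mathbf u\rangle\le D(\mathbf u,\mathbf x_{t_1})+\sum_{t\in I}\sum_h\eta_hx_{t,h}\hat\ell_{t,h}^2.\tag{11}$$

Since $x_{t_1,h}\ge e^{1-\lambda}$, the divergence is at most $\sqrt\lambda\,\gamma$.

Let $\mathbb E_t$ condition on the past and on $\boldsymbol\theta_t$. Then $\mathbb E_t\hat\ell_{t,h}^2\le5/p_{t,i}$ and $\ell_{t,h}-\mathbb E_t\hat\ell_{t,h}\le4\eta_i/p_{t,i}$. By (2), the quadratic term and the bias on the learner's side together contribute, per round, at most

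$$9\sum_i\frac{\eta_i\bar x_{t,i}}{p_{t,i}}=\frac{9\sqrt\lambda}T\sum_i\sigma_i\frac{q_i\bar x_{t,i}}{p_{t,i}}\le\frac{18\sqrt\lambda\,\gamma}T.$$

It remains to control the comparator's side. With $z=\eta_i(1+\ell_{t,h})\in[0,2\eta_i]$ and $p=p_{t,i}$, we have $z/(p+2\eta_i)\le z/(p+z)\le\ln(1+z/p)$. Hence

$$\mathbb E_t\exp\big(\eta_h(\hat\ell_{t,h}-\ell_{t,h})\big)\le(1+z)e^{-z}\le1.$$

It follows that $U=\max_h\big(\eta_h\sum_{t\in I}(\hat\ell_{t,h}-\ell_{t,h})\big)_+$ satisfies $\mathbb Ee^U\le2d+1$, and so $\mathbb EU\le\lambda$. For all $\mathbf u\in\mathcal X$ simultaneously,

$$\sum_{t\in I}\langle\hat{\boldsymbol\ell}_t-\boldsymbol\ell_t,\mathbf u\rangle\le U\sum_h\frac{u_h}{\eta_h}\le\frac{U\gamma}{\sqrt\lambda}.$$

Adding the five contributions bounds the regret on $I$ by $22\sqrt\lambda\,\gamma$. ∎
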